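\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\inj}{\operatorname{inj}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1.}}

\title{Nearly Space-Optimal Deterministic Streaming Algorithms\\ for Graphlet Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-graphlet distribution of a graph lists the frequencies of its connected induced $k$-vertex subgraphs.
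Known streaming algorithms approximate it by random sampling; that of Bressan, Chan, Kuang and Sozio (2026) reaches constant accuracy in $O(1/c)$ passes with $\tilde O(n^{1+c})$ memory.
We ask whether randomness is needed at all.
For every fixed $k\ge3$ we give a \emph{deterministic} algorithm that reaches additive error $\alpha$ in \emph{one} pass over an insertion-only stream with $\tilde O(n\alpha^{-\max\{2,(k-1)/2\}})$ bits, and another that takes $k$ passes and $\tilde O(n\alpha^{-2})$ bits.
Both run in exponential time.
For $\alpha$ between $n^{-1/k}$ and a small constant, both memory bounds are optimal up to polylogarithmic factors among deterministic algorithms with the same number of passes.
Our analysis also shows that cuts determine graphlets at every density: two simple graphs on the same vertices whose cuts agree within a factor $1\pm\epsilon$ have $k$-graphlet distributions at distance $O(\epsilon^{1/(k-2)})$. This exponent is sharp.
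\end{abstract}

\section{Introduction}

Given a simple graph $G$, call \emph{$k$-graphlet} any subgraph that is induced by $k$ vertices and is connected.
Grouping the $k$-graphlets by isomorphism type, and recording the share of each type, gives the \emph{$k$-graphlet distribution} $\bmu_k(G)$, a summary used to compare and classify networks~\cite{Milo,Sher}.
We study the memory needed to approximate $\bmu_k(G)$ within additive error $\alpha$ when the edges of $G$ arrive as a stream.

The standard approach is to draw random graphlets.
Bressan~\cite{Bre} showed how to draw them uniformly once a so-called degree-dominating order of the vertices is available.
Bourreau et al.~\cite{Bou} carried this out on streams, in $O(\log n)$ passes and near-linear memory.
Bressan, Chan, Kuang and Sozio~\cite{BCKS} then found an approximate order in $O(1/c)$ passes and $\tilde O(n^{1+c})$ memory, for any fixed $c>0$, and estimated $\bmu_k(G)$ from the resulting samples.

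These algorithms are randomized, and there are two reasons to suspect that they must be.
First, a deterministic one-pass algorithm has to summarize a prefix of the stream in a way that works for every continuation.
The continuation decides which early edges matter, since it can turn a few vertices into hubs that lie in most graphlets.
Second, the usual deterministic summary of a graph stream, a cut sparsifier~\cite{BK,McG}, seems to lose the relevant information: the complete graph has sparsifiers without a single triangle.
We therefore ask: \emph{can the graphlet distribution be approximated deterministically in near-linear memory, and at what cost in terms of $\alpha$?}

\subsection{Contributions}

Throughout, $k\ge3$ is fixed, and we only consider graphs that contain a $k$-graphlet.
Hidden constants may depend on $k$, and so may the power of $\log n$ hidden by $\tilde O(\cdot)$.
Our main result is that neither randomness nor a second pass is needed.

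\begin{theorem}\label{thm:upper}
There are two deterministic algorithms that, given $\alpha\in(0,1)$ and the edges of a simple $n$-vertex graph $G$ as an insertion-only stream in arbitrary order, return a distribution at $L_\infty$ distance at most $\alpha$ from $\bmu_k(G)$.
\begin{itemize}
\item The first makes one pass and uses $\tilde O\bigl(n\alpha^{-\max\{2,(k-1)/2\}}\bigr)$ bits.
\item The second makes $k$ passes and uses $\tilde O(n\alpha^{-2})$ bits.
\end{itemize}
These bounds include all working memory. The running time is exponential in the memory bound.
\end{theorem}

For constant $\alpha$, the first algorithm improves on~\cite{BCKS} in passes, in memory and in failure probability.
Unlike the algorithm of~\cite{BCKS}, it uses exhaustive search and is not meant to be practical.
Both exponents of $\alpha$ are the right ones.

\begin{theorem}\label{thm:lower}
There is $\alpha_0=\alpha_0(k)>0$ such that the following holds for every deterministic algorithm with the guarantee of Theorem~\ref{thm:upper}, whatever its running time.
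\begin{itemize}
\item If it makes $p$ passes and $n^{-1/2}\le\alpha\le\alpha_0$, it uses $\Omega(n\alpha^{-2}/p)$ bits.
\item If it makes one pass, $k\ge6$ and $n^{-2/k}\le\alpha\le\alpha_0$, it uses $\Omega(n\alpha^{-(k-1)/2})$ bits.
\end{itemize}
\end{theorem}

In these ranges, a constant number of extra passes improves the exponent of $\alpha$ exactly when $k\ge6$.
Moreover, randomness does help at high accuracy.
For $\alpha=n^{-1/4}$ and constantly many passes, the algorithm of~\cite{BCKS} uses $\tilde O(n^{1+c})$ bits, whereas a deterministic one needs $\Omega(n^{3/2})$.

The reason why small deterministic summaries exist is best seen in the following result, which is not about streams.
Let $\cut_G(S)$ be the number of edges of $G$ with exactly one endpoint in $S$.

\begin{theorem}\label{thm:cuts}
Let $0<\epsilon\le1/2$, and let $G,G'$ be simple graphs on the same vertex set with $|\cut_{G'}(S)-\cut_G(S)|\le\epsilon\cut_G(S)$ for all $S$. Then
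\[
\|\bmu_k(G)-\bmu_k(G')\|_\infty=O\bigl(\epsilon^{1/(k-2)}\bigr).
\]
There are such pairs, with $\epsilon$ arbitrarily small, for which the distance is $\Omega(\epsilon^{1/(k-2)})$.
\end{theorem}

No assumption is made on density, degrees or expansion.
Thus a cut sparsifier of a simple graph approximately determines the graphlet distribution of that graph, even though its own graphlets may look entirely different.
Our algorithms accordingly rebuild a graph with bounded weights before they count:

\begin{framed}
\noindent\textbf{Streaming Phase}
\begin{itemize}
\item[(a)] Record the degrees, and split the edges into polylogarithmically many classes.
\item[(b)] Sparsify each class deterministically.
\end{itemize}
\textbf{Decoding Phase}
\begin{itemize}
\item[(c)] For each class, find a matrix with entries in $[0,1]$ that has a short description and agrees with the sparsifier.
\item[(d)] Count patterns in the sum of these matrices.
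\end{itemize}
\end{framed}

The main technical tool is Lemma~\ref{lem:rect}.
It describes how a subgraph count depends on one edge of the pattern when the degrees are arbitrarily uneven, and it yields the exponents in both Theorem~\ref{thm:upper} and Theorem~\ref{thm:cuts}.

\subsection{Related Work}

The closest works are~\cite{Bou,BCKS}.
Randomized one-pass algorithms are known for the transitivity~\cite{JSP}, which is equivalent to the case $k=3$, for degree-wise clustering coefficients~\cite{BS}, and for counts of a fixed subgraph~\cite{KMSS,KKP}.
A \emph{multiplicative} approximation of the triangle count can require $\Omega(n^2)$ bits even with randomness~\cite{BOV}.
We know of no earlier deterministic algorithm that approximates $\bmu_k$ on all graphs in constantly many passes and near-linear memory.

The classical counting lemma says that graphs close in cut norm have the same $k$-vertex subgraph counts up to a small multiple of $n^k$~\cite{Lov}.
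With weak regularity~\cite{FK} it gives deterministic counting algorithms~\cite{FLZ}, but this error is meaningful only for dense graphs.
We borrow its method of changing one edge of the pattern at a time.
The sparse counting lemmas of~\cite{CFZ} assume a pseudorandom host graph.
Frenkel~\cite{Fre} studies limits of counts normalized by $n\Delta^{k-1}$, where $\Delta$ bounds the degrees; on regular graphs this is our scale.
Motif cut sparsifiers~\cite{Motif} preserve non-induced counts multiplicatively, but cannot be built in one semi-streaming pass.

Steps (b) and (c) adapt known techniques.
Step (b) is merge-and-reduce by repeated halving, as in~\cite{BCEG}, with an error guarantee in the style of sensitive approximations~\cite{BCM}.
Step (c) is a multiplicative-weights form of weak regularity~\cite{FK,TTV,HR}.
The idea of turning a sparsifier back into a graph with small weights appears in~\cite{HST}, and it is used for correlation clustering in~\cite{AKP}.
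Our lower bounds encode bits as parallel or crossed pairs of edges, as in~\cite{VY}.
An $\Omega(n/\epsilon^2)$ bound is known for sketches that preserve all cuts~\cite{ACK}; in our problem the output is only a constant number of frequencies.

\subsection{Organization}

Section~\ref{sec:prelim} collects notation and basic estimates.
Section~\ref{sec:cuts} proves the main lemma and Theorem~\ref{thm:cuts}.
Section~\ref{sec:summary} implements steps (b) and (c), and Section~\ref{sec:algo} completes the proof of Theorem~\ref{thm:upper}.
Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Computational Model}

Let $G=(V,E)$ be a simple graph with $V\subseteq[n]$, adjacency matrix $A$ and degree vector $d=(d_v)$.
Let $g_1,\dots,g_{m_k}$ be the connected $k$-vertex graphs up to isomorphism, let $l_i$ be the number of induced copies of $g_i$ in $G$, and let $L=\sum_i l_i$.
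Then $\bmu_k(G)$ has entries $\mu_i=l_i/L$.
We write $\|\cdot\|$ for the $\ell_{k-1}$ norm and measure errors against
\[
F=\|d\|^{k-1}=\sum_{v\in V} d_v^{k-1}.
\]
For a matrix $M$ let $M(S,T)=\sum_{u\in S,v\in T}M_{uv}$.
We write $(y)_j=y(y-1)\cdots(y-j+1)$.

A \emph{pattern} is a connected simple graph with between $2$ and $k$ vertices.
One of its edges is \emph{pendant} if it has an endpoint of degree one, and \emph{inner} otherwise.
If every edge $e$ of a pattern $H$ carries a symmetric $V\times V$ matrix $W_e$, we let
\[
\hom(H,\bW)=\sum_{\phi:V(H)\to V}\ \prod_{e=ab\in E(H)}(W_e)_{\phi(a)\phi(b)}.
\]
If $H$ has a root, the \emph{rooted count} $h_H(u)$ is the part of this sum in which the root is mapped to $u$.
When all edges carry $A$ we write $\hom(H,G)$, and $\inj(H,G)$ is the same sum over injective maps.
The \emph{broom} is the $k$-vertex tree formed by an edge $ab$, with $k-3$ leaves attached to $a$ and one leaf attached to $b$.

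An algorithm knows $n$. In each pass it sees every edge once, in an adversarial order.
All the memory it uses is counted, including that used after the last pass.

Call $G$ \emph{reduced} if all its components have at least $k$ vertices; in this case $|V|\le F$.
Deleting the smaller components does not change $\bmu_k$, and this can be done on the fly with $O(n\log n)$ bits.
Indeed, maintain the connected components, hold back the edges of each component with fewer than $k$ vertices, and release them when it reaches $k$ vertices.
The released edges form a stream of the reduced graph.

\subsection{Homomorphism Counts}

The first lemma is a rooted and weighted form of Sidorenko's theorem that stars have the most homomorphisms among connected graphs of a given order~\cite{Sid}.
For a vector $\delta\ge0$, call a matrix \emph{$\delta$-bounded} if it is symmetric, has entries in $[0,1]$, and each row $u$ sums to at most $\delta(u)$.

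\begin{lemma}\label{lem:moment}
Let $1\le j\le k-1$.
\begin{itemize}
\item[(a)] If $W$ is $\delta$-bounded, $y\ge0$ and $z(u)^j=\sum_v W_{uv}\,y(v)^{j-1}$, then $\|z\|\le\max\{\|\delta\|,\|y\|\}$.
\item[(b)] If the edges of a rooted pattern $J$ with $j+1$ vertices carry $\delta$-bounded matrices, then $\|h_J^{1/j}\|\le\|\delta\|$. In particular, $\hom(J,\bW)\le|V|+\|\delta\|^{k-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $r=k-1$. Jensen's inequality gives $z(u)^r\le\sum_v W_{uv}\,\delta(u)^{r/j-1}y(v)^{r-r/j}$.
The two exponents are nonnegative and sum to $r-1$.
By the weighted AM--GM inequality, $\|z\|^r$ is therefore at most a convex combination of
\[
\sum_{u,v}W_{uv}\,\delta(u)^{r-1}\le\|\delta\|^r
\qquad\text{and}\qquad
\sum_{u,v}W_{uv}\,y(v)^{r-1}\le\sum_v\delta(v)y(v)^{r-1}\le\|\delta\|\,\|y\|^{r-1}.
\]

(b) Deleting edges of $J$ can only increase $h_J$, so assume that $J$ is a tree.
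We use induction on $j$, the case $j=1$ being immediate.
If the root has one child, apply (a) to the rooted count of the subtree of that child.
Otherwise $h_J=h_1h_2$ for two rooted trees with $j_1,j_2\ge1$ edges and $j_1+j_2=j$.
Then $h_J^{1/j}\le\frac{j_1}{j}h_1^{1/j_1}+\frac{j_2}{j}h_2^{1/j_2}$, and the triangle inequality applies.
The last claim follows from $h_J\le1+h_J^{r/j}$.
\end{proof}

The second lemma translates between counts and distributions.
For a $k$-vertex pattern $H$, let $\tau_H(G)=\inj(H,G)/\inj(K_{1,k-1},G)$.

\begin{lemma}\label{lem:translate}
Let $G$ and $G'$ be reduced.
\begin{itemize}
\item[(a)] There is a fixed rule that maps the numbers $\hom(H,G)$, for all patterns $H$, to $\bmu_k(G)$. If these numbers are changed by at most $\eta F$, its output changes by $O(\eta)$.
\item[(b)] If $G$ and $G'$ have minimum degree at least $k$, then $|\tau_H(G)-\tau_H(G')|=O(\|\bmu_k(G)-\bmu_k(G')\|_\infty)$.
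\end{itemize}
\end{lemma}

\begin{proof}
We have $L=\Theta(F)$.
The upper bound follows from Lemma~\ref{lem:moment}(b).
For the lower bound, as in~\cite{Bre}, each vertex $v$ lies in at least $\max\{1,\binom{d_v}{k-1}\}=\Omega(d_v^{k-1})$ graphlets.

(a) By inclusion--exclusion over supergraphs and then over quotients~\cite[Section 5.2]{Lov}, each $l_i$ is a fixed linear combination of homomorphism counts.
Only patterns occur, because both operations preserve connectivity and quotients with loops contribute zero.
The rule evaluates these combinations, replaces negative values by zero, and normalizes; if all values vanish it returns any fixed distribution.
Before normalization, each value has error $O(\eta F)=O(\eta L)$.

(b) We have $\inj(H,G)/L=\sum_i\inj(H,g_i)\mu_i$, so $\tau_H$ is a ratio of two fixed linear forms in $\bmu_k$.
The denominator equals $\sum_v(d_v)_{k-1}/L=\Omega(1)$.
\end{proof}

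\subsection{Concentration Inequalities}

\begin{fact}[Hoeffding; Khintchine]\label{fact:signs}
Let $\xi_1,\dots,\xi_N$ be independent uniform signs. For real $a_i$, not all zero, and $s\ge0$, we have $\Pr[\sum_i a_i\xi_i\ge s]\le\exp(-s^2/(2\sum_i a_i^2))$. Moreover, $\mathbb E|\sum_i\xi_i|\ge\sqrt N/2$.
\end{fact}

\begin{fact}[Chernoff]\label{fact:chernoff}
A binomial variable with mean $\nu$ lies in $[\nu/2,2\nu]$ with probability at least $1-2e^{-\nu/8}$.
\end{fact}

\section{From Cuts to Graphlets}\label{sec:cuts}

We compare two counts by changing the matrix on one edge of the pattern at a time.
For a pendant edge only the row sums of the matrix matter.
For an inner edge, we show that the count is a combination of sums $M(S,T)$ in which no vertex is used too heavily.

\subsection{A Decomposition into Rectangles}

Degrees do not suffice to quantify this, since a vertex of low degree next to a hub lies in many graphlets.
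We use the following substitute.

\begin{definition}[Envelope]
Let $W,W'$ be symmetric matrices with entries in $[0,1]$.
An \emph{envelope} for them is a function $w:V\to\{1,2,4,\dots\}$ such that $h_J(u)\le w(u)^j$ for all $u$ and all rooted patterns $J$ with $j+1\le k-1$ vertices whose edges each carry $W$ or $W'$.
The values $X$ of $w$ are called \emph{levels}, and $V_X=w^{-1}(X)$.
\end{definition}

If $W,W'$ are $\delta$-bounded, take the pointwise maximum of $1$, $\delta$ and the $O(1)$ functions $h_J^{1/j}$, and round it up to a power of two.
By Lemma~\ref{lem:moment}(b) this gives an envelope with
\begin{equation}\label{eq:envelope}
w\ge\delta,\qquad \|w\|^{k-1}=\sum_X X^{k-1}|V_X|=O\bigl(|V|+\|\delta\|^{k-1}\bigr).
\end{equation}

\begin{lemma}\label{lem:rect}
Let $e$ be an inner edge of a pattern $H$. Let each other edge carry $W$ or $W'$, and let $w$ be an envelope for these matrices.
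For all levels $X\ge Y$ there is a finite family $\cR_{X,Y}$ of triples $(c,S,T)$, with $c\ge0$, $S\subseteq V_X$ and $T\subseteq V_Y$, such that:
\begin{itemize}
\item[(a)] for every symmetric matrix $M$ placed on $e$,
\[
\hom(H,\bW)=\sum_{X\ge Y}\cR_{X,Y}(M),\qquad\text{where }\ \cR_{X,Y}(M)=\sum_{(c,S,T)\in\cR_{X,Y}}c\,M(S,T);
\]
\item[(b)] within $\cR_{X,Y}$, we have $\sum_{S\ni u}c\le2X^{k-2}$ for every $u$, and $\sum_{T\ni v}c\le2X^{k-3}Y$ for every $v$.
\end{itemize}
In particular, for every nonnegative $M$,
\begin{equation}\label{eq:mass}
\cR_{X,Y}(M)\le2X^{k-3}Y\cdot M(V_X,V_Y).
\end{equation}
\end{lemma}

\begin{proof}
Let $e=ab$. Each component of $H-\{a,b\}$ is adjacent to $a$ only, to $b$ only, or to both.
Let $P,Q,I$ be the unions of the components of these three kinds, and let $p,q,s$ be their sizes.
Then $p+q+s\le k-2$. Since $e$ is inner, $p+s\ge1$ and $q+s\ge1$.

Let $h_P$ and $h_Q$ be the rooted counts of $H[P\cup\{a\}]$ and $H[Q\cup\{b\}]$, with roots $a$ and $b$.
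For a map $\psi:I\to V$, let $c_\psi$ be the product of the entries on the edges inside $I$.
Let $f_\psi(u)$ be the product on the edges between $a$ and $I$ when $a$ is mapped to $u$, and define $g_\psi(v)$ likewise for $b$.
Empty products equal one. Then
\[
\hom(H,\bW)=\sum_{u,v}M_{uv}\,h_P(u)\,h_Q(v)\sum_\psi c_\psi f_\psi(u)g_\psi(v).
\]
Both $H[I\cup\{a\}]$ and $H[I\cup\{b\}]$ are connected, so the envelope gives
\[
h_P\le w^p,\qquad h_Q\le w^q,\qquad \sum_\psi c_\psi f_\psi\le w^s,\qquad \sum_\psi c_\psi g_\psi\le w^s.
\]

Fix $\psi$ and any ordered pair of levels $(X,Y)$. Draw $\theta,\theta'$ independently and uniformly from $[0,1]$, and let
\[
S=\{u\in V_X: h_P(u)f_\psi(u)>\theta X^p\},\qquad T=\{v\in V_Y: h_Q(v)g_\psi(v)>\theta' Y^q\}.
\]
Give each outcome $(S,T)$ the coefficient $X^pY^qc_\psi$ times its probability.
For $u\in V_X$ we have $\Pr[u\in S]=h_P(u)f_\psi(u)/X^p\le f_\psi(u)\le1$, and similarly for $T$.
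Summed over $\psi$, these triples therefore reproduce the coefficient of $M_{uv}$ for all $(u,v)\in V_X\times V_Y$.
They also satisfy
\[
\sum_{S\ni u}c\le X^{p+s}Y^q,\qquad \sum_{T\ni v}c\le X^pY^{q+s}.
\]
If $X\ge Y$, these bounds are at most $X^{k-2}$ and $X^{k-3}Y$, because $q+s\ge1$.
If $X<Y$, exchange $S$ and $T$, which the symmetry of $M$ permits, and use $p+s\ge1$ instead.
Each family receives triples from at most two ordered pairs of levels, which proves (b).
Inequality~\eqref{eq:mass} follows from the second bound in (b).
\end{proof}

\subsection{The Upper Bound in Theorem~\ref{thm:cuts}}

\begin{proof}
The two graphs have the same empty cuts, and hence the same components, so we may assume that both are reduced.
Let $A'$ be the adjacency matrix of $G'$, let $M=A-A'$, and let $\vol(S)=\sum_{v\in S}d_v$.

\step{Rectangles}
Degrees are cuts, so they agree within a factor $1\pm\epsilon$. Also, $\cut_G(S)\le\vol(S)$.
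We have $A(S,S)=\vol(S)-\cut_G(S)$, and $2A(S,T)=\cut_G(S)+\cut_G(T)-\cut_G(S\cup T)$ for disjoint $S,T$.
The same identities hold in $G'$.
Hence $|M(S,T)|\le\epsilon(\vol(S)+\vol(T))$ whenever $S$ and $T$ are equal or disjoint.
Splitting arbitrary sets $S,T$ along $S\cap T$ gives
\begin{equation}\label{eq:cutrect}
|M(S,T)|\le2\epsilon(\vol(S)+\vol(T)).
\end{equation}

Now fix a pattern $H$, and replace $A$ by $A'$ on its edges one at a time.
By Lemma~\ref{lem:translate}(a), it suffices to show that each replacement changes the count by $O(\epsilon^{1/(k-2)}F)$.

\step{Pendant edges}
Both matrices are $2d$-bounded, so every intermediate count is $O(F)$ by Lemma~\ref{lem:moment}(b).
Summing over the image of a leaf turns its edge into a degree.
The count therefore changes by $O(\epsilon F)$.

\step{Inner edges}
If $k=3$, then $H$ is a triangle.
The change is $\sum_zM(S_z,T_z)$, where each of $S_z,T_z$ is the neighborhood of $z$ in $G$ or in $G'$.
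By~\eqref{eq:cutrect} this is $O(\epsilon\sum_ud_u^2)=O(\epsilon F)$.

If $k\ge4$, take an envelope for $A,A'$ as in~\eqref{eq:envelope}, with $\delta=2d$, and apply Lemma~\ref{lem:rect}.
Let $F_X=X^{k-1}|V_X|$, so that $\sum_XF_X=O(F)$.
Vertices of $V_X$ have degree at most $X$ in both graphs.
For $Y=X/\rho$, we use~\eqref{eq:mass} on the one hand, and~\eqref{eq:cutrect} with Lemma~\ref{lem:rect}(b) on the other, to get
\[
|\cR_{X,Y}(M)|\le\min\bigl\{2F_X/\rho,\ 4\epsilon(F_X+\rho^{k-3}F_Y)\bigr\}.
\]
Summing first over $X$ and then over $\rho\in\{1,2,4,\dots\}$, the change is at most
\[
O(F)\sum_\rho\min\{1/\rho,\ \epsilon\rho^{k-3}\}=O\bigl(\epsilon^{1/(k-2)}F\bigr).\qedhere
\]
\end{proof}

\subsection{Sharpness of the Exponent}

\begin{proof}
For $k=3$, let $G=K_n$ with $n$ even, and delete a perfect matching to get $G'$.
We may take $\epsilon=2/n$, and the frequency of the path rises from $0$ to $3/(n-1)$.

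For $k\ge4$, take a large integer $\rho$, and let $\Delta=\rho^{k-2}$ and $D=3\rho\Delta$.
On the union of two disjoint sets $T_1,T_2$ of size $D$, draw each edge independently with probability $\Delta/(2D)$.
Since $\Delta/\log D\to\infty$, Fact~\ref{fact:chernoff} and a union bound give an outcome in which all degrees are at most $2\Delta$, and every set $S$ with $|S|\le D$ has cut at least $\Delta|S|/4$.
Partition $T_1$ into sets of size $3\Delta$ and complete each to a clique.
Finally add a hub, adjacent to all of $T_1$ in $G$ and to all of $T_2$ in $G'$.

For $S\subseteq T_1\cup T_2$, the two cuts differ by $\bigl||S\cap T_1|-|S\cap T_2|\bigr|\le\min\{|S|,2D-|S|\}$.
So we may take $\epsilon=4/\Delta$.
All degrees except that of the hub are $\Theta(\Delta)$, and they differ by one between the two graphs.
Hence $F=\Theta(D^{k-1})=\Theta(D\Delta^{k-1})$, and the two values of $\hom(K_{1,k-1},\cdot)$ differ by $O(F/\Delta)$.

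For the broom $H$ we have $\hom(H,G)=\sum_{u,v}A_{uv}d_u^{k-3}d_v$.
The neighbors of the hub have degree at least $3\Delta$ in $G$, and at most $2\Delta+1$ in $G'$.
So the sum of the terms where $u$ is the hub is larger in $G$ by $\Omega(D^{k-2}\Delta)=\Omega(F/\rho)$.
The sum of the terms where $v$ is the hub is also larger in $G$.
The other $O(D\Delta)$ terms change by $O(\Delta^{k-3})$ each, hence by $O(F/\Delta)$ in total.

By Lemma~\ref{lem:moment}(b) with $k-1$ in place of $k$, the broom and the star have $O(\sum_vd_v^{k-2})=O(F/\Delta)$ non-injective homomorphisms.
As $\Delta\ge\rho^2$, we get $\tau_H(G)-\tau_H(G')=\Omega(1/\rho)=\Omega(\epsilon^{1/(k-2)})$.
Lemma~\ref{lem:translate}(b) concludes the proof.
\end{proof}

\section{A Deterministic Summary with Bounded Entries}\label{sec:summary}

An ordinary cut sparsifier is not enough for Theorem~\ref{thm:upper}.
Theorem~\ref{thm:cuts} would call for $\epsilon\approx\alpha^{k-2}$, and a simple graph consistent with the sparsifier might not fit in memory.
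The next summary has a finer error guarantee and can be decoded in small space.

\begin{lemma}\label{lem:summary}
Let $U,U'\subseteq[n]$, integers $x,x'$ and an integer $1\le t\le n$ be given.
Let $A\in\{0,1\}^{U\times U'}$ have row sums at most $x$ and column sums at most $x'$, and suppose that the positions of its $m\ge1$ ones arrive as a stream. Put $\omega=m/(nt)$.
With one pass and $\tilde O(nt)$ bits, one can deterministically find a description of a matrix $B\in[0,1]^{U\times U'}$ with row sums at most $4x$, column sums at most $4x'$, and
\begin{equation}\label{eq:close}
\bigl|\sqrt{A(S,T)}-\sqrt{B(S,T)}\bigr|\le3\sqrt{\omega(|S|+|T|)}\qquad\text{for all }S\subseteq U,\ T\subseteq U'.
\end{equation}
The entries of $B$ are dyadic rationals of $\tilde O(nt)$ bits, computable from the description within the same memory.
\end{lemma}

\begin{proof}
Call two matrices \emph{$r$-close} if they satisfy~\eqref{eq:close} with $r$ in place of $3$.
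We first maintain a sparse matrix $\tilde A$ that is $1$-close to $A$.
We then show that a suitable bounded matrix exists, and finally use $\tilde A$ to search for one.
Let $\lambda=2\ln(8n)$, $q=\lceil2\log_2n\rceil$ and $\beta=\lceil\lambda q^2nt\rceil$, and write $\sigma=|S|+|T|$.

\step{Sparsification}
Identify a set of positions with its $0/1$ matrix.
Every set $Z$ of $2\beta$ positions has a subset $Z'$ of size $\beta$ with
\[
|2Z'(S,T)-Z(S,T)|\le\sqrt{\lambda\sigma Z(S,T)}\qquad\text{for all }S,T.
\]
To see this, pair up the positions and keep a random member of each pair.
Then $2Z'(S,T)-Z(S,T)$ is a sum of at most $Z(S,T)$ independent signs.
By Fact~\ref{fact:signs}, the total failure probability is at most $\sum_{\sigma\ge1}(2n)^\sigma\cdot2e^{-\lambda\sigma/2}=2/3$.
Exhaustive search finds such a $Z'$ within $\tilde O(nt)$ bits.

Keep buffers numbered $0,\dots,q$, and put arriving positions into buffer $0$.
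Whenever a buffer holds a set $Z$ of size $2\beta$, empty it and put $Z'$ into the next one.
At most $m/2^\ell$ positions ever enter buffer $\ell$, so buffer $q$ never fills.
Let $A^{(\ell)}$ give weight $2^\ell$ to every position that ever enters buffer $\ell$, and weight $2^i$ to every position left at the end in a buffer $i<\ell$.
Then $A^{(0)}=A$, and the final contents of the buffers describe $\tilde A=A^{(q)}$.

We have $A^{(\ell+1)}-A^{(\ell)}=2^\ell\sum_Z(2Z'-Z)$, where $Z$ ranges over the at most $m/(2^\ell\beta)$ sets halved in buffer $\ell$.
Since $2^\ell\sum_ZZ(S,T)\le A^{(\ell)}(S,T)$, the Cauchy--Schwarz inequality yields
\[
|A^{(\ell+1)}(S,T)-A^{(\ell)}(S,T)|\le\sqrt{\lambda\sigma m/\beta}\,\sqrt{A^{(\ell)}(S,T)}.
\]
So the square roots of these two values differ by at most $\sqrt{\lambda\sigma m/\beta}\le\sqrt{\omega\sigma}/q$.
Summing over $\ell$ shows that $\tilde A$ is $1$-close to $A$.

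\step{Existence of a short description}
A \emph{program} starts from the matrix with all entries $2^{-q}$ and applies a list of instructions.
An instruction multiplies the entries of a rectangle $S\times T$ by $1+\eta$ and then truncates them at $1$, where $\eta=\pm2^{-i}$ and $1\le i\le O(\log n)$.
Its \emph{length} is $1$ if the rectangle is one whole row or column, and $|S|+|T|$ otherwise.
A program takes $O(\log n)$ bits per unit of length.

We claim that some program of length $O(nt\log n)$ produces a matrix that obeys the row and column bounds and is $1$-close to $A$.
Suppose that the current matrix $B$ violates one of these conditions on a row, column or rectangle.
Let $a$ and $b$ be the sums of $A$ and $B$ over it.
Then $(\sqrt a-\sqrt b)^2$ exceeds $\omega$ times its length.
For an overfull row this holds because $b>4x$, $a\le x$ and $\omega\le m/n\le x$; columns are symmetric.

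Let $\kappa=|a-b|/(a+b)$, so that $1\ge\kappa\ge\omega/(2n^2)\ge1/(2n^4)$.
Append an instruction for this rectangle in which $\eta$ has the sign of $a-b$ and $\kappa/4<|\eta|\le\kappa/2$.
Consider the potential
\[
\Psi(B)=\sum_{u,v}\bigl(B_{uv}-A_{uv}-A_{uv}\ln B_{uv}\bigr)\ge0,
\]
which is initially at most $1+mq$.
Truncation at $1$ does not increase $\Psi$.
As $\ln(1+\eta)\ge\eta-\eta^2$ for $|\eta|\le1/2$, the multiplication decreases $\Psi$ by
\[
a\ln(1+\eta)-\eta b\ \ge\ |\eta|\,|a-b|-a\eta^2\ \ge\ \frac{|\eta|\,|a-b|}{2}\ \ge\ \frac{(a-b)^2}{8(a+b)}\ \ge\ \frac{(\sqrt a-\sqrt b)^2}{8}.
\]
Hence the process stops at total length at most $8(1+mq)/\omega=O(nt\log n)$, as claimed.

\step{Search}
After the pass, enumerate the programs up to this length.
Return the first one whose matrix obeys the row and column bounds and is $2$-close to $\tilde A$.
By the claim such a program exists, and its matrix is $3$-close to $A$.

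\step{Memory}
A single entry is computed by running through the program, and it is a dyadic rational of $\tilde O(nt)$ bits.
Sums of entries have the same form.
The pairs $(S,T)$ are enumerated with $O(n)$ bits, and each inequality is decided exactly by repeated squaring.
\end{proof}

\section{Approximating the $k$-Graphlet Distribution}\label{sec:algo}

Assume that $G$ is reduced, as explained in Section~\ref{sec:prelim}.
Our two algorithms share their estimator, and differ only in how they split the edges into classes.

\subsection{The Estimator}

Suppose that the edges are split into $\tilde O(1)$ classes.
Record each edge $uv$, with $u<v$, as the position $(u,v)$.
Class $i$ then gives a $0/1$ matrix $A_i$ with $m_i$ ones.
Let $\omega_i=m_i/(nt)$, and let $B_i$ be the matrix that Lemma~\ref{lem:summary} returns for $A_i$, or zero if $m_i=0$.
We regard $B_i$ as a $V\times V$ matrix by padding it with zeros and dropping indices outside $V$; this preserves~\eqref{eq:close}.
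Write $\bar M=M+M^{\top}$, so that $A=\sum_i\bar A_i$, and let $B=\sum_i\bar B_i$.
By~\eqref{eq:close} and the triangle inequality in $\mathbb R^2$,
\begin{equation}\label{eq:sym}
\bigl|\sqrt{\bar A_i(S,T)}-\sqrt{\bar B_i(S,T)}\bigr|\le\sqrt{18\,\omega_i(|S|+|T|)}.
\end{equation}
Taking $S=T=V$ shows that $\bar B_i(V,V)=O(m_i)$.

For a pattern $H$, let $\widehat{\hom}(H)$ be the count with $B$ on the inner edges and $A$ on the pendant edges.
Pendant edges contribute only degrees.
So $\widehat{\hom}(H)$ can be computed from $d$ and the descriptions of the $B_i$, by enumerating maps, within $\tilde O(nt)$ bits.

\begin{lemma}\label{lem:error}
Let $1\le\Lambda\le\tilde O(1)$ be such that $B/\Lambda$ has entries in $[0,1]$, and let $w$ be an envelope for $A$ and $B/\Lambda$ with $\|w\|^{k-1}=O(F)$.
For a class $i$ and levels $X\ge Y$, put
\[
\cM=X^{k-3}Y\cdot(\bar A_i+\bar B_i)(V_X,V_Y),\qquad
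\cV=\omega_i\bigl(X^{k-2}|V_X|+X^{k-3}Y|V_Y|\bigr).
\]
Then, for every pattern $H$,
\[
|\widehat{\hom}(H)-\hom(H,G)|=\tilde O\Bigl(\max_{i,X,Y}\ \min\bigl\{\cM,\sqrt{\cM\cV}\bigr\}\Bigr).
\]
\end{lemma}

\begin{proof}
Replace $A$ by $B$ on the inner edges one at a time.
Up to a factor $\Lambda^{O(1)}$, each difference is a count with $A-B$ on one inner edge, and with $A$ or $B/\Lambda$ on every other edge.
By Lemma~\ref{lem:rect}, this count is the sum of the terms $\cR_{X,Y}(\bar A_i-\bar B_i)$.
There are $O(\log n)$ levels, and hence $\tilde O(1)$ terms.
By~\eqref{eq:mass}, each term has absolute value at most $2\cM$.
Next, use $|a-b|\le|\sqrt a-\sqrt b|\sqrt{2(a+b)}$ together with~\eqref{eq:sym}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:rect}(b).
This bounds the same term by
\[
6\sum_{(c,S,T)}c\,\sqrt{\omega_i(|S|+|T|)}\,\sqrt{(\bar A_i+\bar B_i)(S,T)}\ \le\ 6\sqrt{2\cV\cdot2\cM}.\qedhere
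\]
\end{proof}

\subsection{The One-Pass Algorithm}

The final degrees are unknown when an edge arrives, so Algorithm~\ref{alg:one} classifies it by the current ones.

\begin{algorithm}[h]
\caption{Deterministic $k$-Graphlet Distribution in One Pass}\label{alg:one}
Set all degrees $d_v$ to $0$\;
For each $x\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$, start the summary of Lemma~\ref{lem:summary} with $U=U'=[n]$, $x'=x$ and parameter $t$\;
\ForEach{edge $uv$ of the reduced stream, with $u<v$}{
Increase $d_u$ and $d_v$ by one\;
Give $(u,v)$ to the summary with the least $x\ge\max\{d_u,d_v\}$\;
}
Compute $\widehat{\hom}(H)$ for all patterns $H$, and apply the rule of Lemma~\ref{lem:translate}(a)\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, one pass]
We bound the two quantities of Lemma~\ref{lem:error}.

\step{The classes}
An edge of class $x$ is among the first $x$ edges at both of its endpoints, so $\bar A_x$ has row sums at most $x$.
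Thus Lemma~\ref{lem:summary} applies, and $\bar B_x$ has row sums at most $8x$.
Let $n_x=O(F/x^{k-1})$ be the number of vertices of final degree above $x/2$.
Every edge of class $x$ touches one of them, so $m_x\le xn_x$.

\step{The envelope}
The vector of row sums of $\bar B_x$ satisfies $\|\cdot\|^{k-1}\le(8x)^{k-2}\cdot O(m_x)=O(F)$.
Let $\Lambda$ be twice the number of classes.
By the triangle inequality, $A$ and $B/\Lambda$ are $\delta$-bounded for some $\delta$ with $\|\delta\|^{k-1}=O(F)$.
So~\eqref{eq:envelope} gives an envelope $w\ge\delta$ with $\|w\|^{k-1}=O(F)$.
In particular, $|V_X|=O(F/X^{k-1})$.

\step{Correctness}
Fix a class $x$ and levels $X\ge Y$, and let $z=\min\{1,\max\{x,Y\}/X\}$.
On $V_X$, the row sums of $\bar A_x+\bar B_x$ are at most $\min\{9x,(1+\Lambda)X\}$. Therefore
\[
\cM=\tilde O\Bigl(F\cdot\frac YX\cdot\frac{\min\{x,X\}}X\Bigr)=\tilde O(Fz^2).
\]
For every level $X'$, both $n_x$ and $|V_{X'}|$ are at most $n$, so
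\[
\omega_x|V_{X'}|\le\frac xt\cdot\frac{n_x|V_{X'}|}n\le\frac xt\min\{n_x,|V_{X'}|\}=O\Bigl(\frac F{t\max\{x,X'\}^{k-2}}\Bigr).
\]
Using this for $X'=X$ and $X'=Y$ gives $\cV=O(Fz^{3-k}/t)$. Hence
\[
\min\{\cM,\sqrt{\cM\cV}\}=\tilde O(F)\cdot\min\bigl\{z^2,\ z^{(5-k)/2}t^{-1/2}\bigr\}.
\]
If $k\le5$, the second term is at most $t^{-1/2}$.
If $k\ge6$, the first term is at most $t^{-2/(k-1)}$ when $z\le t^{-1/(k-1)}$, and the second is at most $t^{-2/(k-1)}$ otherwise.
With $\gamma=\max\{2,(k-1)/2\}$, Lemmas~\ref{lem:error} and~\ref{lem:translate}(a) show that the output has error $\tilde O(t^{-1/\gamma})$.

\step{Memory}
Some $t=\tilde O(\alpha^{-\gamma})$ makes this error at most $\alpha$, and the algorithm uses $\tilde O(nt)$ bits.
If this $t$ exceeds $n$, we store the whole graph instead.
\end{proof}

\subsection{From One to $k$ Passes}

The loss for $k\ge6$ comes from edges whose class $x$ is far below the level $X$ of an endpoint.
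With more passes we can compute the envelope first, and classify the edges by it.

\begin{proof}[Proof of Theorem~\ref{thm:upper}, $k$ passes]
Let $w_0=1$. In pass $j=1,\dots,k-2$, compute for each $u$ the least power of two $w_j(u)\ge w_{j-1}(u)$ such that
\begin{equation}\label{eq:rec}
\sum_vA_{uv}\,w_{j-1}(v)^{j-1}\le w_j(u)^j.
\end{equation}
Let $w=w_{k-2}$. Then $w\ge d$, and $\|w\|^{k-1}=O(F)$ by Lemma~\ref{lem:moment}(a).
Partition $V$ into $\tilde O(1)$ \emph{cells} according to the tuple $(w_1(u),\dots,w_{k-2}(u))$.
In pass $k-1$, compute $A(u,C)$ for every vertex $u$ and every cell $C$.

\step{The classes}
There is one class for each choice of cells $C,C'$ and powers of two $x,x'<2n$.
It consists of the edges $uv$, with $u<v$, such that $(u,v)\in U\times U'$, where
\[
U=\{u\in C: x/2<A(u,C')\le x\},\qquad U'=\{v\in C': x'/2<A(v,C)\le x'\}.
\]
In pass $k$, apply Lemma~\ref{lem:summary} to each class with these $U,U',x,x'$.

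\step{The envelope}
The row and column bounds give $\bar B_i(u,C)\le16A(u,C)$ for every class $i$, vertex $u$ and cell $C$.
Let $\Lambda$ be $16$ times the number of classes.
Since $w_{j-1}$ is constant on cells, \eqref{eq:rec} also holds with $B/\Lambda$ in place of $A$.
It follows that $h_J\le w_j^j$ for every rooted pattern $J$ with $j+1\le k-1$ vertices whose edges carry $A$ or $B/\Lambda$.
Indeed, pass to a spanning tree and use induction as in Lemma~\ref{lem:moment}(b), applying~\eqref{eq:rec} if the root has one child and the monotonicity of $w_j$ in $j$ otherwise.
So $w$ is an envelope for $A$ and $B/\Lambda$.

\step{Correctness and memory}
For a class $i$ with cells $C,C'$, we have $\cM=0$ unless $X$ and $Y$ are the levels of these two cells.
In that case every edge of the class touches $V_X$, so $m_i\le X|V_X|=O(F/X^{k-2})$. Then
\[
\cM=O(X^{k-2}m_i)=O(F),\qquad \cV\le2X^{k-2}n\,\omega_i=O(F/t).
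\]
By Lemmas~\ref{lem:error} and~\ref{lem:translate}(a), the output has error $\tilde O(t^{-1/2})$.
Choose $t=\tilde O(\alpha^{-2})$, again storing the whole graph if $t>n$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The \emph{lift} of a matrix $Z\in\{\pm1\}^{\Delta\times\Delta}$ is the bipartite graph between a left and a right copy of $[\Delta]\times\{\pm1\}$ in which $(i,\sigma)$ is adjacent to $(j,\sigma')$ exactly when $\sigma\sigma'=Z_{ij}$.
It is $\Delta$-regular for every $Z$.
Both constructions use $N$ gadgets, whose matrices we stack into one $N\Delta\times\Delta$ matrix.
Unused vertices stay isolated and are ignored.

Below, $c>0$ is a sufficiently small constant, and $\alpha_0$ is sufficiently small in terms of $c$.
All degrees will then be at least $k$.
By Lemma~\ref{lem:translate}(b), two of our graphs that receive the same output have values of $\tau_H$ within $O(\alpha)$.

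\subsection{Any Number of Passes}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, first item]
Let $\Delta$ be the largest power of two not exceeding $c/\alpha^2$, and let $N=\lfloor n/(6\Delta)\rfloor\ge1$.
Fix a $\Delta\times\Delta$ Hadamard matrix $Q$, and put $K=N\Delta^{5/2}$.

\step{The instances}
The graph $G(Z,P)$ is defined by two sign matrices of size $N\Delta\times\Delta$.
Each gadget has three copies of $[\Delta]\times\{\pm1\}$.
Join the first to the second by the lift of the gadget's block of $Z$, the second to the third by the lift of $Q$, and the first to the third by the lift of its block of $P$.
The graph is $2\Delta$-regular.
A triple of indices in a gadget yields two triangles if its three signs multiply to $1$, and none otherwise.
So there are $N\Delta^3+\langle ZQ,P\rangle$ triangles.

Let $H$ be a triangle with $k-3$ leaves attached to one vertex.
Each triangle accounts for $6(2\Delta-2)_{k-3}$ injective homomorphisms of $H$, so
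\[
\tau_H(G(Z,P))=\frac{N\Delta^3+\langle ZQ,P\rangle}{2N\Delta^2(2\Delta-1)}.
\]
Thus inputs with the same output have values of $\langle ZQ,P\rangle$ within $O(\alpha N\Delta^3)\le K/8$.

\step{Counting transcripts}
Let $P(Z)$ be the entrywise sign of $ZQ$, with zero counted as positive.
Then $\langle ZQ,P(Z)\rangle$ is the sum of the absolute values of the entries of $ZQ$.
It is at most $K$ by the Cauchy--Schwarz inequality, and its mean over $Z$ is at least $K/2$ by Fact~\ref{fact:signs}.
Hence at least a third of all $Z$ are \emph{good}, meaning that $\langle ZQ,P(Z)\rangle\ge K/4$.

In each pass, present the edges defined by $Z$ first.
The \emph{transcript} of a run lists the memory states after these edges and at the end of every pass.
With $s$ bits of memory there are at most $2^{2ps}$ transcripts.
Suppose that $Z$ is good, and that $G(Z,P(Z))$ and $G(Z',P(Z'))$ have the same transcript.
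By determinism, $G(Z',P(Z))$ has that transcript too. Therefore
\[
\langle Z',P(Z)Q^\top\rangle=\langle Z'Q,P(Z)\rangle\ge K/8.
\]
The squares of the entries of $P(Z)Q^\top$ sum to $N\Delta^3$.
By Fact~\ref{fact:signs}, at most a fraction $e^{-N\Delta^2/128}$ of all $Z'$ satisfy the last inequality.
It follows that $2^{2ps}\ge\frac13e^{N\Delta^2/128}$, and so $ps=\Omega(n\Delta)=\Omega(n\alpha^{-2})$.
\end{proof}

\subsection{One Pass}

Here the end of the stream creates hubs precisely where the algorithm has forgotten the most.

\begin{proof}[Proof of Theorem~\ref{thm:lower}, second item]
Let $\rho=\lfloor c\alpha^{-1/2}\rfloor$, $\Delta=\rho^{k-1}$ and $D=\rho\Delta$.
Note that $D^{k-1}=\Delta^k$, and that $D=\rho^k\le n/6$ because $\alpha\ge n^{-2/k}$.
Let $N=\rho\lfloor n/(6D)\rfloor=\Omega(n/\Delta)$.
The stream begins with the lifts of the $N$ blocks of a sign matrix $Z$.

Suppose that the algorithm has fewer than $e^{N\Delta^2/8}$ memory states.
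By Fact~\ref{fact:signs}, a Hamming ball of radius $N\Delta^2/4$ contains at most a fraction $e^{-N\Delta^2/8}$ of all sign matrices.
So there are matrices $Z,Z'$ that differ in more than $N\Delta^2/4$ entries and lead to the same state.

\step{The continuation}
In each gadget, pick a row $i$ in which $Z$ and $Z'$ differ the most.
Call the left vertex $(i,1)$ the \emph{hub}, and \emph{mark} its $\Delta$ neighbors in the lift of $Z$.
Join all marked vertices of the gadget to each of $\Delta$ new vertices.
Then split the gadgets into groups of $\rho$, and join all hubs of a group to each of $D$ new vertices.
Every group uses $6D$ vertices in total.
Appending these same edges to the two prefixes gives graphs $G$ and $G'$ that receive the same output.

The two graphs are bipartite and have the same degrees.
Hubs have degree $\Delta+D$, marked vertices have degree $2\Delta$, and all others have degree $\Delta$ or $\rho$.
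They therefore share the value $\inj(K_{1,k-1},\cdot)=O(ND^{k-1}+N\Delta^k)=O(ND^{k-1})$.

\step{Counting brooms}
Let $H$ be the broom and let $\varphi(y)=(y-1)_{k-3}$.
In a triangle-free graph, an edge with endpoint degrees $y,y'$ contributes $f(y,y')=\varphi(y)(y'-1)+\varphi(y')(y-1)$ to $\inj(H,\cdot)$, as the image of $ab$.
The appended edges contribute equally to both graphs.

From $G$ to $G'$, the number of edges between hubs and marked vertices drops by some $r\ge N\Delta/4$.
Since lifts are regular, the numbers of hub--unmarked edges and of nonhub--marked edges in the lifts each rise by $r$, and the number of nonhub--unmarked edges drops by $r$. Hence
\begin{align*}
\inj(H,G)-\inj(H,G')&=r\bigl[f(\Delta+D,2\Delta)-f(\Delta+D,\Delta)-f(\Delta,2\Delta)+f(\Delta,\Delta)\bigr]\\
&=r\bigl[(\varphi(\Delta+D)-\varphi(\Delta))\,\Delta+(\varphi(2\Delta)-\varphi(\Delta))\,D\bigr]\\
&\ge rD^{k-3}\Delta\ \ge\ \frac{ND^{k-1}}{4\rho^2}.
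\end{align*}
So $\tau_H(G)-\tau_H(G')=\Omega(\rho^{-2})=\Omega(\alpha/c^2)$, which is a contradiction when $c$ is small.
The algorithm thus needs $\Omega(N\Delta^2)=\Omega(n\alpha^{-(k-1)/2})$ bits.
\end{proof}

\section{Conclusion}

For fixed $k$ and constant accuracy, the $k$-graphlet distribution can be approximated deterministically in one pass and near-linear memory.
In the ranges of Theorem~\ref{thm:lower}, the optimal deterministic memory is $\tilde\Theta(n\alpha^{-\max\{2,(k-1)/2\}})$ for one pass and $\tilde\Theta(n\alpha^{-2})$ for $k$ passes.
Behind both algorithms lies the fact that the approximate cut structure of a simple graph controls its graphlet frequencies.

Two questions remain open.
The first is whether the same memory bounds can be met in polynomial time, which would require replacing the two exhaustive searches in Lemma~\ref{lem:summary}.
The second is how the exponent of $\alpha$ behaves, for $k\ge6$, when the number of passes lies strictly between $1$ and $k$.

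\end{document}
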